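\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
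\DeclareMathOperator{\dr}{dr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\Lim}{Lim}

\begin{document}
\title{Robust Utility Maximisation without Medial Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust utility maximisation on the positive half-line for a convex,
weakly compact and possibly nondominated set of priors. Under a polar condition
on claims and pricing measures, we prove conjugate duality and dual attainment
for every utility function. Medial limits, integrability conditions and
compactness of the pricing measures are not needed. We then consider
unconstrained continuous markets and long-only markets with bounded relative
jumps, whose characteristics are absolutely continuous with respect to a common
deterministic clock. If the priors are time-consistent and each has a deflator
with finite dual value, we construct, in ZFC, a Borel optimal portfolio for
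logarithmic and power utility. For every other non-affine utility function, we
exhibit a long-only market with jumps which satisfies the same assumptions and
has no Borel optimal portfolio.
\end{abstract}

\section{Introduction}
This paper asks how much of the theory of robust utility maximisation can be
obtained from the usual axioms of set theory (ZFC). For a concave and
nondecreasing function $U\colon(0,\infty)\to\R$, the problem is
\begin{equation}\label{eq:u}
u(x):=\sup_{g\in\cC}\,\inf_{\P\in\cP}\E_\P[U(xg)],\qquad x>0,
\end{equation}
where $\cC$ consists of the payoffs that can be financed with unit capital and
$\cP$ is a set of priors. The duality theory for a single prior is due to
Kramkov~\&~Schachermayer~\cite{KS}, and the dominated case is treated by
Schied~\&~Wu~\cite{SW}. Both obtain optimisers from Koml\'os-type arguments,
which are not available when $\cP$ is nondominated.

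For nondominated priors, Denis~\&~Kervarec~\cite{DK} proved duality for bounded
utility functions. The general theory, which is our starting point, is that of
Bartl, Kupper~\&~Neufeld~\cite{BKN}. They assume that $\cP$ and the set $\cD$ of
pricing measures are convex and compact, and that a bipolar relation holds on
the continuous claims. Their duality for $U(0)=-\infty$, and all their existence
results, require integrability conditions and a medial limit, whose existence
is not provable in ZFC. Moreover, their optimiser is a medial limit of claims and
is not shown to come from a portfolio. Criens~\&~Niemann~\cite{CN} extended the
application in \cite{BKN} to path-dependent and degenerate drift and volatility
uncertainty. They rely on the same abstract theorems and obtain the same relaxed
optimiser.

Optimal portfolios are known in more special situations.
Neufeld~\&~Nutz~\cite{NN18} treat logarithmic and power utility for a fixed set
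of L\'evy triplets, and Matoussi, Possama\"i~\&~Zhou~\cite{MPZ} treat volatility
uncertainty through second-order BSDEs. Kim~\&~Wong~\cite{KW} allow general
objectives for a fixed elliptic set of drifts and volatilities, assuming the
continuum hypothesis or c\`adl\`ag volatility.

We prove three results, all for convex and compact $\cP$ and all in ZFC.
First, the duality of \cite{BKN} holds for every utility function, with dual
attainment, under a weaker polar condition and without compactness of $\cD$ or
integrability conditions (Theorem~\ref{thm:abstract}). It therefore applies to
unconstrained continuous markets and to long-only markets with jumps, with no
ellipticity or no-arbitrage condition (Theorem~\ref{thm:market}).

Second, suppose that the priors in such a market are time-consistent and admit
deflators with finite dual value. Then logarithmic and power utility have a
Borel optimal portfolio (Theorem~\ref{thm:exist}). This is our main result. It
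applies to the model of \cite{BKN} and, under an integrability condition on the
market price of risk, to the path-dependent models of \cite{CN}.

Third, the restriction on $U$ is sharp. For every other non-affine utility
function there is a long-only market with jumps, satisfying the same
assumptions, in which no Borel portfolio is optimal (Theorem~\ref{thm:converse}).

Let us explain what replaces the medial limit. Time consistency attaches a
conditional value to each member of a maximising sequence. We follow one member
until its value falls below the envelope of all values by a small margin, and
then switch. This idea comes from the persistently $\eps$-optimal strategies of
Dubins~\&~Sudderth~\cite{DS}. An energy estimate shows that the resulting
portfolios satisfy an asymptotic drift inequality \emph{path by path}, under
every prior. On a fixed path this inequality is a convex constraint in a Hilbert
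space. Hence a cluster point of local time averages satisfies it exactly, and
this cluster point does not depend on the prior. The counterexample is a Baire
category argument, in the spirit of Blackwell~\cite{Bl}.

We do not decide whether Borel optimal portfolios exist for general $U$ in all
time-consistent \emph{continuous} markets. Nor does our counterexample exclude
universally measurable portfolios. In particular, the existence statement of
\cite{BKN} for general $U$ under medial limits is not superseded.

Sections~\ref{sec:abstract} and~\ref{sec:market} contain the results in the
abstract setting and in semimartingale markets. The duality theorems are proved
in Section~\ref{sec:pf-dual}, the existence theorem in
Section~\ref{sec:pf-exist}, and its converse in Section~\ref{sec:pf-conv}.

\section{Main result in the abstract setting}\label{sec:abstract}
Let $\Omega$ be a Polish space, $C_b$ the space of bounded continuous functions
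on it, and $\cP$ a nonempty set of Borel probability measures, with the topology
of weak convergence. A \emph{utility function} is a concave nondecreasing map
$U\colon(0,\infty)\to\R$, extended to $[0,\infty]$ by its limits. We put
\[
V(y):=\sup_{x>0}\,[U(x)-xy],\qquad y\ge0.
\]
Expectations of the form $\infty-\infty$ are read as $-\infty$. Let $\cC$ be a
set of universally measurable functions $\Omega\to[0,\infty]$ and $\cD$ a set of
finite Borel measures. We write $d\Q/d\P$ for the density of the absolutely
continuous part of $\Q$.

\begin{assumption}\label{ass:polar}
There is a convex set $\cC_0\subseteq\cC\cap C_b$ with $1\in\cC_0$ such that:
\begin{enumerate}[(a)]
\item $\int g\,d\Q\le1$ for all $g\in\cC$ and $\Q\in\cD$;
\item if $\P\in\cP$ and $h\in L^1_+(\P)$ satisfy $\E_\P[hg]\le1$ for all
$g\in\cC_0$, then $h\le d\Q/d\P$ $\P$-a.s.\ for some $\Q\in\cD$.
\end{enumerate}
\end{assumption}

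Define $u$ by \eqref{eq:u}, and define $u_0$ in the same way using only those
$g\in\cC_0$ with $\inf g>0$. The dual value function is
\begin{equation}\label{eq:v}
v(y):=\inf_{\P\in\cP}\,\inf_{\Q\in\cD}\E_\P\big[V\big(y\tfrac{d\Q}{d\P}\big)\big],
\qquad y\ge0.
\end{equation}

\begin{theorem}\label{thm:abstract}
Let $\cP$ be convex and compact, let Assumption~\ref{ass:polar} hold, and let $U$
be any utility function. Then:
\begin{enumerate}[(i)]
\item $u=u_0$, and this function is concave, nondecreasing, and either
real-valued or identically $+\infty$;
\item $u(x)=\min_{y\ge0}[v(y)+xy]$ for $x>0$, and $v(y)=\sup_{x>0}[u(x)-xy]$ for
$y\ge0$;
\item the infimum in \eqref{eq:v} is attained for every $y\ge0$;
\item $u(x)=\min_{\P\in\cP}\sup_{g\in\cC}\E_\P[U(xg)]$ for every $x>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The hypotheses of \cite{BKN} imply Assumption~\ref{ass:polar} with
$\cC_0=\cC\cap C_b$. Indeed, for $h$ as in (b), their bipolar relation gives
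$\E_\P[hf]\le\max_{\Q\in\cD}\E_\Q[f]$ for all $0\le f\in C_b$. Since their $\cD$
is convex and compact, the minimax theorem yields $\Q\in\cD$ with $h\P\le\Q$. If
a medial limit exists, their enlargement $\overline\cC$ also satisfies (a), so it
has the same value. For logarithmic utility, a related duality with finitely
additive dual variables is proved in \cite{RLRR}.
\end{remark}

\begin{remark}
The arXiv version of \cite{BKN} admits only pairs $\Q\ll\P$ in \eqref{eq:v}. In
the abstract setting this convention has to be replaced by ours. To see this,
take $\Omega=\{1,2,3\}$, $\cP=\{(\frac12,\frac12,0)\}$ and $U(x)=\sqrt x$. Let
$\cD$ be the segment from $(1,0,0)$ to $(0,\frac12,\frac12)$ and $\cC$ its polar.
Then $u$ is finite, but the only $\Q\ll\P$ has infinite dual value.
\end{remark}

\section{Main results in semimartingale markets}\label{sec:market}
Let $S$ be the canonical process on $\Omega$ and $\F=(\cF_t)_{t\le T}$ its raw
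filtration. We write $\F_+$ for the right-continuous version and $\F^\P_+$ for
the usual augmentation. We consider two markets, each with a return process $R$
and a set $\Pi$ of permitted positions per unit of wealth.
\begin{enumerate}[(A)]
\item $\Omega=C([0,T];\R^d)$, $R=S-S_0$, and $\Pi=\R^d$.
\item $\Omega=D([0,T];(0,\infty)^d)$ with the Skorokhod topology,
$dR^k=dS^k/S^k_-$, and $\Pi=\{\pi\in\R^d_+:\sum_k\pi^k\le1\}$.
\end{enumerate}

\begin{assumption}\label{ass:model}
The set $\cP$ is convex and compact, and $S$ is a semimartingale under every
$\P\in\cP$. There is a finite measure $\lambda$ on $(0,T]$ with respect to which
the characteristics of $R$ are absolutely continuous under every $\P\in\cP$. In
market (B), for each $\P$ the ratios $S^k/S^k_-$ are $\P$-a.s.\ bounded and
bounded away from zero by constants.
\end{assumption}

Let $\cA(\P)$ be the set of $\Pi$-valued, $\F^\P_+$-predictable processes $\pi$
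that are $R$-integrable under $\P$. The wealth of $\pi$ is
$X^\pi:=\cE(\pi\cdot R)>0$. A \emph{Borel portfolio} is an $\F$-predictable
process that belongs to every $\cA(\P)$, and $\cA$ denotes the set of these. As
in \cite{NN18}, the portfolio is a single process, and its wealth is computed
under each prior. In this section,
\begin{gather*}
u(x):=\sup_{\pi\in\cA}\inf_{\P\in\cP}\E_\P[U(xX^\pi_T)],\qquad
v(y):=\inf_{\P\in\cP}\inf_{h\in\cY(\P)}\E_\P[V(yh)],\\
\cY(\P):=\{h\in L^1_+(\P):\E_\P[hX_T^\pi]\le1\text{ for all }\pi\in\cA(\P)\}.
\end{gather*}

\subsection{Duality for general utility functions}
A portfolio is \emph{elementary} if its wealth is a finite convex combination of
wealth processes of the following kind. Fix dates $0=s_0<\dots<s_m=T$, of which
only the last may be an atom of $\lambda$, and bounded continuous functions
$\varphi_k$ of $(S_{s_0},\dots,S_{s_k})$. In (A), hold $\varphi_k$ shares on
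$(s_k,s_{k+1}]$ and stop trading when the wealth falls to a fixed level
$\delta\in(0,1)$. In (B), let $\varphi_k$ be $\Pi$-valued, rebalance to these
proportions at $s_k$, and keep the shares until $s_{k+1}$. Elementary portfolios
belong to $\cA$, and their wealth is defined path by path.

\begin{theorem}\label{thm:market}
Let Assumption~\ref{ass:model} hold and let $U$ be any utility function. Then $u$
is concave, $u$ and $v$ are conjugate as in Theorem~\ref{thm:abstract}(ii), the
infimum defining $v$ is attained, and
\[
u(x)=\min_{\P\in\cP}\,\sup_{\pi\in\cA(\P)}\E_\P[U(xX^\pi_T)],\qquad x>0.
\]
Restricting $\cA$ to elementary portfolios does not change $u$.
\end{theorem}

Thus no larger class of portfolios has a higher value than $\cA$, even if the
portfolio may depend on the prior.

\subsection{Existence of optimal portfolios}
\begin{assumption}[Time consistency]\label{ass:tc}
For each $f\in C_b$ there is an $\F$-adapted process $M$ with values in
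$[\inf f,\sup f]$ and $M_0=\inf_{\P\in\cP}\E_\P[f]$ which, under every
$\P\in\cP$, is a submartingale with $M_T=f$.
\end{assumption}

This is the dynamic programming principle for the worst-case conditional
expectation (cf.\ \cite{NvH}), together with Borel measurability.

\begin{assumption}\label{ass:defl}
For each $\P\in\cP$ there is a strictly positive c\`adl\`ag process $Z$ such that
$ZX^\pi$ is a $(\P,\F^\P_+)$-supermartingale for all $\pi\in\cA(\P)$, and
$\E_\P[V(Z_T)]<\infty$.
\end{assumption}

We call $U$ \emph{isoelastic} if, up to an increasing affine transformation, it
equals
\[
U_p(x):=(x^p-1)/p\quad\text{for some }p<1,\qquad\text{where }U_0:=\log.
\]

\begin{theorem}\label{thm:exist}
Let $U$ be isoelastic and let Assumptions~\ref{ass:model}, \ref{ass:tc}
and~\ref{ass:defl} hold, in market (A) or (B). Then there is $\hat\pi\in\cA$ with
\[
\inf_{\P\in\cP}\E_\P[U(xX_T^{\hat\pi})]=u(x)<\infty\qquad\text{for all }x>0.
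\]
\end{theorem}

Together with a minimising prior from Theorem~\ref{thm:market}, $\hat\pi$ forms a
saddle point.

\begin{theorem}\label{thm:converse}
Let $U$ be a utility function which is neither affine nor isoelastic. Then there
are a market of type (B) satisfying Assumptions~\ref{ass:model}, \ref{ass:tc}
and~\ref{ass:defl}, and $x>0$, such that $u(x)$ is finite and is not attained in
$\cA$.
\end{theorem}

Finally, consider path-dependent drift and volatility uncertainty in market (A),
as in \cite{CN}. Let $F$ be a compact metric space. Let
$(b,a)\colon F\times[0,T]\times\Omega\to\R^d\times\mathbb S^d_+$ be continuous
and non-anticipative, with $|b|^2+|a|\le C(1+\sup_{s\le t}|\omega_s|^2)$. Assume
that each set $\Theta(t,\omega):=(b,a)(F,t,\omega)$ is convex. Let $\cP$ consist
of the semimartingale laws with a given initial value whose differential
characteristics $(b^\P,c^\P)$ take values in $\Theta$.

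\begin{corollary}\label{cor}
In this model, Theorem~\ref{thm:market} holds for every utility function. Let
$U=U_p$, and suppose that under each $\P\in\cP$ we have $b^\P=c^\P\theta$ for a
predictable $\theta$ such that $\int_0^T\theta^\top c^\P\theta\,dt$ is finite if
$p<0$, integrable if $p=0$, and bounded if $p>0$. Then there is a Borel optimal
portfolio.
\end{corollary}

The condition on $\theta$ is automatic in the uniformly elliptic model of
\cite{BKN}.

\section{Proof of Theorem~\ref{thm:abstract} and Theorem~\ref{thm:market}}
\label{sec:pf-dual}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Taking $h=0$ in (b) shows that $\cD\ne\emptyset$. By Fenchel's inequality and (a),
\begin{equation}\label{eq:weak}
\E_\P[U(xg)]\le\E_\P\big[V\big(y\tfrac{d\Q}{d\P}\big)\big]+xy
\qquad\text{for }g\in\cC,\ \P\in\cP,\ \Q\in\cD.
\end{equation}
Fix $y\ge0$ and put $c:=\sup_{x>0}[u_0(x)-xy]$. Then
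$c\le\sup_{x>0}[u(x)-xy]\le v(y)$. We claim that some pair $(\P,\Q)$ has dual
value at most $c$. We may assume that $c<\infty$.

The functional
$\mathsf p(f):=\inf\{x>0:f\le xg\text{ for some }g\in\cC_0\}$ is finite and
sublinear on $C_b$. Let $G:=\{f\in C_b:\inf f>0\}$. If $f\in G$ and
$x>\mathsf p(f)$, then $u_0(x)\ge\min_\P\E_\P[U(f)]$. Hence
\[
\sup_{f\in G}\,\min_{\P\in\cP}\big(\E_\P[U(f)]-y\,\mathsf p(f)\big)\le c.
\]
The bracket is concave in $f$, and affine and continuous in $\P$. By the minimax
theorem \cite{Fan}, there is $\P\in\cP$ with $\E_\P[U(f)]-c\le y\,\mathsf p(f)$
for all $f\in G$. The Hahn--Banach sandwich theorem gives a linear functional
$\ell\le y\,\mathsf p$ on $C_b$ with
\begin{equation}\label{eq:sand}
\E_\P[U(f)]-\ell(f)\le c\qquad\text{for all }f\in G.
\end{equation}

Since $\mathsf p(f)=0$ for $f\le0$, the functional $\ell$ is positive. It is
therefore a Radon measure on the Stone--\v Cech compactification of $\Omega$, as
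is $\P$. Let $\ell=h\P+\ell^s$ be its Lebesgue decomposition. By Lusin's theorem,
\eqref{eq:sand} extends to Borel functions $f$ with values in $[1/n,n]$. Let
$f=1/n$ on a $\P$-null set carrying $\ell^s$. Elsewhere, let $f$ be the least
maximiser of $U(x)-xh$ over $[1/n,n]$. Letting $n\to\infty$, monotone convergence
gives $\E_\P[V(h)]\le c$. Moreover, $\E_\P[hg]\le\ell(g)\le y$ for $g\in\cC_0$.
By (b), $h\le y\,d\Q/d\P$ for some $\Q\in\cD$. As $V$ is nonincreasing, the claim
follows. This proves (iii) and the second formula in (ii).

The function $u_0$ is concave, nondecreasing and at least $U$. If it is infinite
at one point, it is infinite everywhere, and the remaining assertions are
trivial. Otherwise let $y\ge0$ be a supergradient of $u_0$ at $x$, and let
$(\P,\Q)$ attain $v(y)$. By \eqref{eq:weak},
\[
u_0(x)=v(y)+xy\ge\sup_{g\in\cC}\E_\P[U(xg)]\ge u(x)\ge u_0(x).
\]
This gives (i), (iv) and the first formula in (ii).
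\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:market}]
Let $\cC_0$ be the set of nonnegative $g\in C_b$ such that $g\le X^\pi_T$
$\cP$-quasi surely for some elementary $\pi$. This set is convex and contains
$1$. Fix $\P\in\cP$ and $\pi\in\cA(\P)$. We claim that $X^\pi_T$ is a limit in
$\P$-probability of elements of $\cC_0$.

The dates that are not atoms of $\lambda$ are dense. So the simple processes
$\sum_k\varphi_k\one_{(s_k,s_{k+1}]}$ generate the predictable $\sigma$-field, up
to null sets. By a monotone class argument, their integrals approximate any
stochastic integral, uniformly in probability.

In (A), approximate $X^\pi$ in this way by processes $\tilde X=1+H\cdot S$ with
$H$ simple. The function $\tilde X_T\one_{\{\min\tilde X>\delta\}}$ is lower
semicontinuous, and it is dominated by the terminal value of $\tilde X$ stopped
at the level $\delta$. It is thus an increasing limit of elements of $\cC_0$.
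Since $\min X^\pi>0$, letting $\delta\downarrow0$ proves the claim.

In (B), first approximate $\pi$ by simple $\Pi$-valued processes. Then rebalance
to these proportions along finer and finer grids, as in \cite{KP}. The
proportions actually held converge pointwise and boundedly. So their integrals
converge in the semimartingale topology, and the wealth converges in
probability. The prices do not jump at the interior grid dates, quasi surely.
Hence each approximating terminal wealth is quasi surely equal to its lower
semicontinuous envelope, and the claim follows again.

Apply Theorem~\ref{thm:abstract} with $\cC=\cC_0$, taking for $\cD$ all finite
measures $\Q$ with $\int g\,d\Q\le1$ for $g\in\cC_0$. By the claim and Fatou's
lemma, $\{d\Q/d\P:\Q\in\cD\}=\cY(\P)$. The two definitions of $v$ therefore
agree. Fenchel's inequality gives
\[
u_0(x)\le u(x)\le\inf_{\P\in\cP}\sup_{\pi\in\cA(\P)}\E_\P[U(xX_T^\pi)]
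\le\min_{y\ge0}[v(y)+xy]=u_0(x).
\]
The infimum over $\P$ is attained by the prior in an optimal dual pair, and $u_0$
is at most the value over elementary portfolios.
\end{proof}

\section{Proof of Theorem~\ref{thm:exist} and Corollary~\ref{cor}}
\label{sec:pf-exist}
We may assume that $U=U_p$ and that $\lambda$ dominates Lebesgue measure. Since
$U(xz)=U(x)+x^pU(z)$, it suffices to treat $x=1$. Assumption~\ref{ass:defl} gives
$u(1)\le\E_\P[V(Z_T)+Z_0]<\infty$. Under a given prior we work in $\F_+^\P$. We
write $\dr(N)$ for the predictable finite variation part of a special
semimartingale $N$.

In market (A), the quadratic variation of $S$ can be defined pathwise \cite{Ka}.
Differentiating it from the left with respect to $\lambda$ (cf.\ \cite{NN14})
gives an $\F$-predictable, positive semidefinite process $c$ with
$[S]=\int c\,d\lambda$ under every prior. Put $\sigma:=c^{1/2}$ in (A), and let
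$\sigma$ be the identity matrix in (B).

\subsection{The envelope of a maximising sequence}
By the proof of Theorem~\ref{thm:market}, there are elementary portfolios $\pi^i$
with wealth $X^i$, and $g^i\in C_b$ with $\inf g^i>0$, such that
\[
g^i\le X^i_T\ \text{ quasi surely},\qquad
\sup_{i\ge0}\,\inf_{\P\in\cP}\E_\P[U(g^i)]=u(1).
\]
We include $\pi^0=0$ and $g^0=1$. Let $M^i$ be the process from
Assumption~\ref{ass:tc} for $f=U(g^i)$. For a process $N$, let $N_{t+}$ be the
upper limit of $N_r$ as $r\downarrow t$ along the rationals, and $N_{T+}:=N_T$.
Define
\[
j^i:=\frac{M^i_+-U(X^i)}{(X^i)^p},\qquad \bar\jmath:=\sup_i j^i,\qquad
J:=\bar\jmath_+,\qquad Y:=1+pJ.
\]
These processes are $\F_+$-adapted and do not depend on the prior. Under each
prior, $j^i$ is c\`adl\`ag, and $U(X^i)+(X^i)^pj^i=M^i_+$ is a bounded
submartingale. Moreover, $1+pj^i>0$, $j^i_T\le0$ and $j^0=0$.

\begin{lemma}\label{le:env}
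Under each $\P\in\cP$ the following hold.
\begin{enumerate}[(i)]
\item $J$ is a special semimartingale with $J\ge\bar\jmath$, $J_T=0$ and
$\E_\P[J_0]\ge u(1)$.
\item Almost surely, $\inf_tY_t>0$, and $\{t:J_t-\bar\jmath_t\ge\delta\}$ is
finite for every $\delta>0$.
\item For $\pi\in\cA(\P)$, the positive parts of
$U(X^\pi_\tau)+(X^\pi_\tau)^pJ_\tau$, where $\tau$ ranges over all stopping
times, are uniformly integrable.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z>0$ and $1+pa\ge0$, put
\[
\phi(a,z):=\sup_{x>0}\,[U(x)+x^pa-xz]=
\begin{cases}
a-\log z-1,&p=0,\\
\frac{1-p}{p}(1+pa)^{\frac1{1-p}}z^{-\frac p{1-p}}-\frac1p,&p\ne0.
\end{cases}
\]
Let $Z$ be as in Assumption~\ref{ass:defl}. The process
$W:=\phi(\bar\jmath,Z)=\sup_i\phi(j^i,Z)$ is optional, with
$W\ge\bar\jmath-Z\ge-Z$ and $W_T=V(Z_T)\in L^1(\P)$. Take stopping times
$\tau\le\tau'$ and $x>0$, and put $\xi:=xX^i_{\tau'}/X^i_\tau$. The submartingale
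property of $M^i_+$, the scaling of $U$, and the supermartingale property of
$ZX^i$ give
\[
U(x)+x^pj^i_\tau-xZ_\tau
\le\E_\P\big[U(\xi)+\xi^pj^i_{\tau'}-\xi Z_{\tau'}\,\big|\,\cF^\P_{\tau+}\big]
\le\E_\P[W_{\tau'}\,|\,\cF^\P_{\tau+}].
\]
Taking the supremum over $i$ and rational $x$ shows that $W$ is an optional
strong submartingale. It is dominated by the martingale closed by $V(Z_T)$. By
Mertens' theorem \cite[Appendix~I]{DM}, its paths have left and right limits, and
$W_+$ is a c\`adl\`ag submartingale.

The paths of $Z$ are bounded and bounded away from zero. If $p\ge0$, then
$1+p\bar\jmath\ge1$. If $p<0$, then $(1+p\bar\jmath)^{1/(1-p)}Z^{-p/(1-p)}$
dominates the strictly positive martingale closed by $Z_T^{-p/(1-p)}$. In both
cases the paths of $1+p\bar\jmath$ are bounded away from zero, and $\bar\jmath$
is a smooth function of $(W,Z)$. Thus $\bar\jmath$ has left and right limits,
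which proves (ii), and $J$ is a semimartingale. It is special because
$0\le J\le W_++Z$. Right-continuity of $j^i$ gives $J\ge j^i$, and so
$\E_\P[J_0]\ge\sup_iM^i_0=u(1)$.

For (iii), note that $U(X^\pi)+(X^\pi)^pJ\le\phi(J,\delta Z)+\delta X^\pi Z$ for
every $\delta>0$. The first term is an increasing affine function of $W_+$, so it
is dominated by a uniformly integrable martingale. At any stopping time, the
second term has expectation at most $\delta\E_\P[Z_0]$.
\end{proof}

\subsection{The drift inequality}
Fix $\P\in\cP$ and put $B:=\dr(J)$. For $\pi\in\cA(\P)$ and a semimartingale $N$,
define
\[
G^\pi:=\int(X^\pi_-)^{-p}\,dU(X^\pi),\qquad
\Lambda^\pi(N):=N+\int(1+pN_-)\,dG^\pi+p[N,G^\pi].
\]
Since $(X^\pi)^p=1+pU(X^\pi)$, integration by parts gives
\begin{equation}\label{eq:ibp}
d\big(U(X^\pi)+(X^\pi)^pN\big)=(X_-^\pi)^p\,d\Lambda^\pi(N).
\end{equation}
In particular, $\Lambda^{\pi^i}(j^i)$ is a local submartingale.

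\begin{lemma}\label{le:drift}
There are a predictable $k\ge0$ with $\int k\,d\lambda<\infty$, a locally bounded
predictable $K>0$, and a predictable family of continuous concave functions
$\gamma_t\colon\sigma_t\Pi\to\R$ with $\gamma_t(0)=0$, such that
\begin{equation}\label{eq:coer}
|\eta|^2\le K_t\,(k_t-\gamma_t(\eta))\qquad\text{for }\eta\in\sigma_t\Pi,
\end{equation}
and such that, for all $\pi\in\cA(\P)$,
\begin{align}
\dr(\Lambda^\pi(J))&=B+\int\gamma(\sigma\pi)\,d\lambda,\label{eq:drift}\\
|d\dr(G^\pi)|+d\dr([G^\pi])&\le K\,(k-\gamma(\sigma\pi))\,d\lambda.\label{eq:Gbound}
\end{align}
Every $\Pi$-valued predictable $\pi$ with $\int|\sigma\pi|^2d\lambda<\infty$
belongs to $\cA(\P)$.
\end{lemma}

\begin{proof}
In (A), the drift of $\int(ZX^\pi)_-^{-1}\,d(ZX^\pi)$ is nonincreasing for every
bounded $\pi$. Scaling $\pi$ shows that $\dr(S)=-[S,\int Z_-^{-1}dZ]$. By the
Kunita--Watanabe inequality,
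\[
\dr(S)=\int c\theta\,d\lambda,\qquad[S,J]=\int c\zeta\,d\lambda,\qquad
\int\big(|\sigma\theta|^2+|\sigma\zeta|^2\big)\,d\lambda<\infty
\]
for some predictable $\theta$ and $\zeta$. This gives the last assertion. As
$G^\pi=\pi\cdot R-\frac{1-p}2\int|\sigma\pi|^2d\lambda$, formula \eqref{eq:drift}
holds with
\[
\gamma(\eta)=\eta^\top\sigma(Y_-\theta+p\zeta)-\tfrac{1-p}2\,Y_-|\eta|^2.
\]
Let $k:=|\sigma(Y_-\theta+p\zeta)|^2/((1-p)Y_-)+Y_-|\sigma\theta|^2$. Then
$k-\gamma(\eta)\ge Y_-(|\sigma\theta|^2+\frac{1-p}4|\eta|^2)$, so we can take for
$K$ a constant multiple of $1/Y_-$.

In (B), write $\langle R^c\rangle=\int c^R\,d\lambda$ and $\chi(s):=U(1+s)-s$. The
function $\chi$ is concave, and $|\chi(s)|\le Cs^2$ on the range of
$\pi^\top\Delta R$. It\^o's formula gives
\[
\Lambda^\pi(J)-J=\pi\cdot\Big(\int Y_-\,dR+p[J,R]\Big)
-\tfrac{1-p}2\int Y_-\pi^\top c^R\pi\,d\lambda+\sum Y\chi(\pi^\top\Delta R).
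\]
Since $J$ is special and $R$ has bounded jumps, both $[J,R]$ and
$\sum Y|\Delta R|^2$ have locally integrable variation. Their compensators are
absolutely continuous with respect to $\lambda$, because that of $[R]$ is. Let
$F_t(dz)\lambda(dt)$ be the compensator of the jump measure of $R$ weighted by
$Y>0$. Then \eqref{eq:drift} holds with
\[
\gamma_t(\pi)=\pi^\top\beta_t-\tfrac{1-p}2\,Y_{t-}\pi^\top c_t^R\pi
+\int\chi(\pi^\top z)\,F_t(dz)
\]
for some $\lambda$-integrable predictable $\beta$. The function $\gamma$, and the
density of the left side of \eqref{eq:Gbound}, are bounded by a
$\lambda$-integrable process, uniformly over the compact set $\Pi$. So we can
take $K=1$ and $k$ large enough.
\end{proof}

\subsection{Switching portfolios}
Fix $\eps\in(0,1)$ and \emph{deadlines}, that is, Borel maps
$D_l\colon[0,T)\to(0,T)$, $l\ge1$, with $D_l(s)>s$. For each $l$ and $s$, choose
a strictly increasing sequence of rationals in $(s,D_l(s))$, in a Borel way.

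Put $\alpha_0:=0$. If $\alpha_{l-1}<T$, let $\tau_l$ be the first of the
rationals chosen for $s=\alpha_{l-1}$ at which $J-\bar\jmath<\eps^22^{-l}$. By
Lemma~\ref{le:env}(ii), it exists quasi surely. Let $i_l$ be the least $i$ with
$J_{\tau_l}-j^i_{\tau_l}<\eps^22^{-l}$, and put
\[
\rho^l:=J-j^{i_l},\qquad
\alpha_l:=\inf\{r\in(\tau_l,T)\text{ rational}:\rho^l_r>\eps^2\}\wedge T.
\]
If $\alpha_{l-1}=T$ or $\tau_l$ does not exist, put $\tau_l=\alpha_l=T$. All these
times are $\F_+$-stopping times. Hence
\[
E:=\bigcup_l(\tau_l,\alpha_l]\qquad\text{and}\qquad
\tilde\pi:=\sum_l\pi^{i_l}\one_{(\tau_l,\alpha_l]}
\]
are $\F$-predictable. Under each prior, $\rho^l\ge0$ and $\rho^l_-\le\eps^2$ on
$(\tau_l,\alpha_l]$, and $\rho^l_{\alpha_l}\ge\eps^2$ if $\alpha_l<T$.

We write $E_n$ and $\tilde\pi^n$ for these objects when $\eps=2^{-n}$, allowing
the deadlines to depend on $n$. We put $\eta^n:=\sigma\tilde\pi^n$.

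\begin{lemma}\label{le:switch}
Fix $\P\in\cP$ and any deadlines. Almost surely, only finitely many $\alpha_l$ are
less than $T$ when $n$ is large, $\limsup_n\int|\eta^n|^2d\lambda<\infty$, and
\begin{equation}\label{eq:star}
\liminf_{n\to\infty}\Big(\int_{(s,t]}\one_{E_n}\,dB
+\int_{(s,t]}\gamma(\eta^n)\,d\lambda\Big)\ge0\qquad\text{for all }s<t.
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar B:=\Var(B)+\int k\,d\lambda$. There are stopping times $\vartheta\le T$,
with $\P(\vartheta=T)$ arbitrarily close to one, such that $K$ and $\bar B$ are
bounded on $(0,\vartheta]$. Fix one of them. Below, $C$ denotes constants that
may depend on $\vartheta$, but not on $n$ or on the integer $L$.

\emph{Step 1: an It\^o inequality.} Let $\psi(r):=\eps(1-e^{-r/\eps})$. On
$(\tau_l,\alpha_l]$, write $\rho=\rho^l$, $\pi=\pi^{i_l}$, $G=G^\pi$ and
$w:=e^{-\rho_-/\eps}\in[1-\eps,1]$. We claim that
\begin{equation}\label{eq:ito}
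d\psi(\rho)\le w\,\big(d\rho+p\,d[\rho,G]+\eps p^2\,d[G]\big),
\end{equation}
in the sense that the difference of the two sides is nondecreasing. For the
continuous parts, this follows from
$-\frac1{2\eps}d\langle\rho^c\rangle-p\,d\langle\rho^c,G^c\rangle
\le\frac{\eps p^2}2\,d\langle G^c\rangle$. For the jumps, use
\[
1-e^{-s}-sq\le1-q+q\log q\le(q-1)^2
\]
with $s=\Delta\rho/\eps$ and $q=1+p\Delta G=(1+\pi^\top\Delta R)^p>0$.

\emph{Step 2: the drift.} For $L\in\N$, let
$I_l:=(\tau_l\wedge\vartheta,\alpha_l\wedge\vartheta]$ and
$I:=\bigcup_{l\le L}I_l$, and define
\[
N:=\sum_{l\le L}\int\one_{I_l}\,d\psi(\rho^l).
\]
Since $0\le\psi(\rho^l)\le\eps$ and $\psi(\rho^l_{\tau_l})\le\eps^22^{-l}$, the
process $N$ is bounded and
\begin{equation}\label{eq:down}
N_t-N_s\ge-2\eps\qquad\text{for }s<t.
\end{equation}
We have
$d\rho+p\,d[\rho,G]=d\Lambda^\pi(J)-d\Lambda^\pi(j^{i_l})-p\rho_-\,dG$, where
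$\Lambda^\pi(j^{i_l})$ is a local submartingale. Put
$\ell:=k-\gamma(\eta^n)\ge0$. Combining \eqref{eq:ito}, \eqref{eq:drift} and
\eqref{eq:Gbound}, we get for all large $n$
\begin{equation}\label{eq:Nd}
d\dr(N)\le\one_I\big(dB+\gamma(\eta^n)\,d\lambda+\eps\,d\bar B
+C\eps\,\ell\,d\lambda\big)
\le\one_I\big(2\,d\bar B-\tfrac12\ell\,d\lambda\big).
\end{equation}
Thus $N-2\bar B_{\cdot\wedge\vartheta}$ is a bounded supermartingale. Together
with \eqref{eq:down}, this gives
\[
\E_\P[N_T]\le C\qquad\text{and}\qquad\E_\P[\Var(\dr(N))_T]\le C.
\]
Each $l\le L$ with $\alpha_l<\vartheta$ adds at least $\psi(\eps^2)>0$ to the
bound for $N_T+\eps^2$. Since $C$ does not depend on $L$, almost surely only
finitely many $\alpha_l$ are less than $\vartheta$.

\emph{Step 3: the martingale part.} Apply It\^o's formula to $\psi(\rho^l)^2$ on
each $I_l$, and use $\psi^2\le\eps\psi$ at the right endpoints. This yields
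\[
[N]_T\le\eps\,(N_T+\eps^2)-2\sum_{l\le L}\int\one_{I_l}\psi(\rho^l_-)\,dN.
\]
By Step~2, $\E_\P[[N]_T]\le C\eps$. The martingale $N^m:=N-\dr(N)$ satisfies
$\E_\P[[N^m]_T]\le\E_\P[[N]_T]$, so Doob's inequality gives
\[
\E_\P\big[\sup_t|N^m_t|^2\big]\le C2^{-n}.
\]
The processes for different $L$ are stopped versions of each other, so this bound
persists as $L\to\infty$. Summing over $n$ shows that $\sup_t|N^m_t|\to0$ almost
surely as $n\to\infty$.

By \eqref{eq:down}, all increments of $\dr(N)$ are at least
$-2\eps-2\sup_t|N^m_t|$, which tends to zero. On $\{\vartheta=T\}$, the second
bound in \eqref{eq:Nd} now gives
$\limsup_n\int_{E_n}\ell\,d\lambda\le4\bar B_T$. With \eqref{eq:coer}, this is the
asserted bound on $\eta^n$. Since $\gamma(\eta^n)=0$ outside $E_n$, the first
bound in \eqref{eq:Nd} gives \eqref{eq:star}.
\end{proof}

From now on we use deadlines with $\lambda((s,D_l(s)])\le2^{-n-l}$. They do not
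depend on the prior, and hence neither does $\eta^n$.

\begin{lemma}\label{le:path}
Under each $\P\in\cP$, the process $B+\int k\,d\lambda$ is nondecreasing, and
almost surely
\begin{equation}\label{eq:path}
\liminf_{n\to\infty}\int_{(s,t]}\gamma(\eta^n)\,d\lambda\ge-(B_t-B_s)
\qquad\text{for all }s<t.
\end{equation}
\end{lemma}

\begin{proof}
For large $n$, the complement of $E_n$ in $(0,T]$ is the union of the intervals
$(\alpha_{l-1},\tau_l]$.

For the first assertion only, we use auxiliary deadlines that depend on $\P$.
Since $B$ is right-continuous, we can choose them successively in $l$ such that
the variation of $B$ on $(\alpha_{l-1},D_l(\alpha_{l-1})]$ exceeds $2^{-n-l}$ with
probability at most $2^{-n-l}$. By the Borel--Cantelli lemma, the variation of $B$
outside $E_n$ tends to zero almost surely. As $\gamma\le k$, \eqref{eq:star}
shows that $B+\int k\,d\lambda$ is nondecreasing.

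For the deadlines fixed above, $\lambda(E_n^c)\le2^{-n}$ when $n$ is large. Hence
\[
\int_{(s,t]}\one_{E_n}\,dB\le B_t-B_s+\int_{E_n^c}k\,d\lambda=B_t-B_s+o(1),
\]
and \eqref{eq:path} follows from \eqref{eq:star}.
\end{proof}

\subsection{Passing to the limit}
For a sequence in $\R^d$, let $\Lim$ be its lexicographically largest cluster
point if it is bounded, and $0$ otherwise. This is a Borel map on $(\R^d)^\N$.
With $I_m(t):=(t-\frac1m,t]\cap(0,T]$, define
\begin{equation}\label{eq:hat}
\hat\eta_t:=\Lim_{m\to\infty}\,\Lim_{n\to\infty}\,
\frac1{\lambda(I_m(t))}\int_{I_m(t)}\eta^n\,d\lambda,
\end{equation}
where divergent integrals are replaced by $0$. Let $\sigma^+$ be the
pseudo-inverse of $\sigma$. Put $\hat\pi:=\sigma^+\hat\eta$ if this lies in $\Pi$,
and $\hat\pi:=0$ otherwise. The process $\hat\pi$ is $\F$-predictable and does not
depend on the prior.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
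Fix $\P\in\cP$ and a path on which Lemmas~\ref{le:switch} and~\ref{le:path} hold.
Let $b$ be the density of the $\lambda$-absolutely continuous part of $B$. By
Lemma~\ref{le:path}, the singular part is nondecreasing. Define
\[
\Gamma_t:=\{\eta\in\sigma_t\Pi:\gamma_t(\eta)+b_t\ge0\}.
\]
These sets are closed and convex. By \eqref{eq:coer}, $|\eta|^2\le K_t(k_t+b_t)$
on $\Gamma_t$.

Apart from finitely many terms, $(\eta^n)$ is bounded in $L^2(\lambda)$. Let
$\eta$ be a weak cluster point. Then $\eta_t\in\sigma_t\Pi$ almost everywhere. The
functional $\eta\mapsto\int_{(s,t]}\gamma(\eta)\,d\lambda$ is concave, and it is
upper semicontinuous by Fatou's lemma. Hence it is weakly upper semicontinuous,
and \eqref{eq:path} gives $\int_{(s,t]}\gamma(\eta)\,d\lambda\ge-(B_t-B_s)$ for all
$s<t$. Therefore $\eta_t\in\Gamma_t$ for $\lambda$-almost every $t$.

In particular, $\Gamma_t$ is nonempty almost everywhere, and its support function
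$h_t(e)$ is $\lambda$-integrable in $t$ for each $e\in\R^d$. For fixed $m$ and
$t$, the inner limit in \eqref{eq:hat} is the average over $I_m(t)$ of some weak
cluster point. Its scalar product with $e$ is thus at most the average of $h(e)$
over $I_m(t)$. By the one-sided differentiation theorem for measures on the line,
this average converges to $h_t(e)$ for almost every $t$, simultaneously for all
rational $e$. For such $t$, the inner limits are bounded in $m$, and
$e^\top\hat\eta_t\le h_t(e)$ for all rational $e$. Hence $\hat\eta_t\in\Gamma_t$.

It follows that $\sigma\hat\pi=\hat\eta$ almost everywhere and
$\int|\sigma\hat\pi|^2d\lambda<\infty$, so $\hat\pi\in\cA(\P)$. By
\eqref{eq:drift}, the drift of $\Lambda^{\hat\pi}(J)$ is nondecreasing. By
\eqref{eq:ibp}, $U(X^{\hat\pi})+(X^{\hat\pi})^pJ$ is a local submartingale.
Lemma~\ref{le:env} and Fatou's lemma now give
\[
\E_\P[U(X_T^{\hat\pi})]\ge\E_\P[J_0]\ge u(1).
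\]
As $\P$ was arbitrary, $\hat\pi$ belongs to $\cA$ and is optimal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The set $\cP$ is convex and compact by \cite[Theorem~2.10]{CN}, so
Assumption~\ref{ass:model} holds. For $f\in C_b$, let $M_t(\omega)$ be the infimum
of the expectations of $f$ over the laws that follow $\omega$ up to time $t$ and
have characteristics in $\Theta$ afterwards. By \cite[Theorems~4.3 and~4.4]{CN2},
$M$ is lower semicontinuous, hence adapted. By the dynamic programming principle
\cite[Theorem~3.1]{CN2} and the stability under conditioning shown in its proof,
$M$ is a submartingale under every prior. This is Assumption~\ref{ass:tc}.
Finally, $Z:=\cE(-\theta\cdot S^c)$, with $S^c$ the local martingale part of $S$,
satisfies Assumption~\ref{ass:defl} in each of the three cases.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{sec:pf-conv}
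The market will move at times that accumulate at zero. Its priors force the
normalised wealth to follow a system of maps driven by the price history, and no
Borel function of the history can do so. The notation of
Section~\ref{sec:pf-exist} is not used here.

\subsection{Construction of the market}
\emph{Three tangents.} Suppose that the points $(U(x),xU'(x))$, taken over all
points of differentiability, lie on a line. Then either $U$ is constant, or
$xU'=pU+\text{const}$ almost everywhere for some $p$. As $U$ is locally
Lipschitz, it would be affine or isoelastic. So three of these points are not
collinear.

We rescale wealth and apply an increasing affine map to $U$. We may then assume
that the initial capital is $1$ and that there are $c_1,c_2,c_3>1$ with the
following property. The tangents at $1$ of the functions $x\mapsto U(c_lx)$ span a
nondegenerate triangle $\cL$ of nondecreasing affine functions, with barycentre
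$x\mapsto x-1$. For $L\in\cL$ with barycentric coordinates $\nu_l(L)$, put
$U_L(x):=\sum_l\nu_l(L)U(c_lx)$. Then $U_L\le L$, and
\begin{equation}\label{eq:tan}
L(x)-U_L(x)\le|x-1|\,o(|x-1|)\qquad\text{for }|x-1|\le\tfrac12,
\end{equation}
where $o(\cdot)$ is a fixed nondecreasing function with $o(0+)=0$.

\medskip
\emph{A system of maps.} Let $A:=\{0,\dots,32\}$. Let $f_0(w):=2-|2w-3|$ be the
tent map on $[1,2]$, and let $b$ be a point with a dense orbit. Choose $32$
disjoint closed subintervals of $[1,2]$ at distance at least $\frac14$ from $b$.
For $a\ge1$, let $f_a$ be a Lipschitz map of $[1,2]$ onto itself which equals $b$
outside the $a$-th interval. Choose $\kappa\ge2$ such that every $f_a$ is
$\sqrt\kappa$-Lipschitz. Let $\Gamma$ be the compact set of all
$(w,r)\in[1,2]\times[0,1]^A$ with
\begin{equation}\label{eq:Gamma}
\sum_{a\in A}r_a\big(f_a(\xi)-f_a(w)\big)^2\le(\xi-w)^2
\qquad\text{for all }\xi\in[1,2].
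\end{equation}
The set $\Gamma$ contains $(w,\kappa^{-1}\one_{\{a\}})$ for all $w$ and $a$. It
also contains $(b,\frac1{16}\one_{\{1,\dots,32\}})$, because for this pair the sum
is at most $\frac1{16}$ and vanishes unless $|\xi-b|\ge\frac14$.

\medskip
\emph{Scales.} Put $\eps_n:=10^{-2}(2\kappa)^{-n}$. For a small $\eta>0$, choose
$h_n>0$, $n\ge1$, such that
\[
h_1\le\eta,\qquad h_{n+1}\le\eta h_n,\qquad134\,o(134h_n)\le\eta\eps_n.
\]
Define $L_{n,w}(x):=(1-2\eta w)(x-1)+\eta h_nw^2$ and
$\Phi_n(\xi):=h_n(\xi-\eta\xi^2)$. Then
\begin{equation}\label{eq:L}
L_{n,w}(1+h_n\xi)=\Phi_n(\xi)+\eta h_n(\xi-w)^2.
\end{equation}
For $n\ge1$ and $(w,r)\in\Gamma$, put $q_a:=r_ah_{n+1}/h_n$, $q:=\sum_aq_a$, and
\[
\tilde L:=\frac{L_{n+1,w}-\sum_aq_aL_{n,f_a(w)}+\eta h_{n+1}\eps_{n+1}}{1-q},
\qquad
\beta_a:=\frac{q_a\,(1-2\eta f_a(w))}{(1-q)\,\tilde L'}.
\]
As $\eta\to0$, the functions $\tilde L$ and $L_{1,w}+\eta h_1\eps_1$ converge to
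$x\mapsto x-1$, uniformly in all parameters. Fix $\eta\le10^{-3}$ so small that
they all belong to $\cL$. Then $0\le\beta_a\le2h_{n+1}/h_n$ and
$|\tilde L(1)|\le Ch_{n+1}$. For all real $X$ and $H_a$, we have
\begin{equation}\label{eq:id}
(1-q)\,\tilde L\Big(X-\sum_a\beta_aH_a\Big)
=L_{n+1,w}(X)-\sum_aq_aL_{n,f_a(w)}(X+H_a)+\eta h_{n+1}\eps_{n+1}.
\end{equation}

\medskip
\emph{Prices and priors.} There are $36$ assets: one for each $a\in A$, and three
signal assets. Prices start at $1$ and move only at the times $t_n:=2^{-n-1}T$,
$n\ge0$. Thus $n$ decreases as time passes. For $n\ge1$, the vector $\Delta_n$ of
returns at $t_n$ is of one of three kinds.
\begin{itemize}
\item The \emph{letter} $a\in A$: asset $a$ has return $66h_n$, and the others do
not move.
\item A \emph{stop} with parameter $(w,r)\in\Gamma$: each asset $a$ has return
$-66h_n\beta_a$, and the $l$-th signal asset has return
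$-h_n(1+\nu_l(\tilde L))$. So $\Delta_n$ reveals $\tilde L$.
\item Zero.
\end{itemize}
If $\Delta_{n+1}$ is a letter, the set $\cK_n$ of permitted laws of $\Delta_n$ is
the closed convex hull of the Dirac measures at the letters and of the laws
\begin{equation}\label{eq:kernel}
\sum_aq_a\delta_a+(1-q)\,\delta_{\mathrm{stop}(w,r)},\qquad(w,r)\in\Gamma.
\end{equation}
Otherwise $\Delta_n=0$, that is, $\cK_n=\{\delta_0\}$.

At $t_0$, all prices are multiplied by $c_l$ with probability $\nu_l(L)$. The set
$\cK_0$ is specified by the permitted $L\in\cL$:
\begin{itemize}
\item after a stop, only the revealed $\tilde L$;
\item if all earlier moves were letters, the closed convex hull of
$\{L_{1,w}+\eta h_1\eps_1:w\in[1,2]\}$;
\item if all earlier moves were zero, every $L$ with $L(1)=0$.
\end{itemize}
Let $\cP$ consist of the laws under which, for each $n\ge0$, the conditional law
of $\Delta_n$ given $(\Delta_m)_{m>n}$ lies in $\cK_n$.

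\subsection{Verification of the assumptions}
The sequences $(\Delta_n)$ that obey these rules form a compact set. Since
$\sum_nh_n<\infty$, it embeds continuously and injectively into $\Omega$. Each
$\cK_n$ has compact convex values and a closed graph as a function of the past.
For $n=0$, this uses that $\tilde L(1)\to0$ as the time of the stop tends to zero.

A law on this compact set belongs to $\cP$ if and only if
\[
\E\Big[\chi\,\Big(\varphi(\Delta_n)-\max_{\mu\in\cK_n}\int\varphi\,d\mu\Big)\Big]\le0
\]
for all $n$, all continuous $\varphi$, and all continuous functions $\chi\ge0$ of
the past. The integrands are lower semicontinuous, so $\cP$ is convex and compact.
Assumption~\ref{ass:model} holds with $\lambda=\sum_n2^{-n}\delta_{t_n}$.

Given $f\in C_b$, put $M^{(0)}:=f$, and obtain $M^{(n+1)}$ by minimising the
expectation of $M^{(n)}$ over $\cK_n$. These functions are lower semicontinuous,
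and the minima have Borel selectors. Pasting any $\P\in\cP$ at $t_n$ with these
selectors gives an element of $\cP$. Hence
$\E_\P[M^{(n)}]\ge M_0:=\inf_{\P'\in\cP}\E_{\P'}[f]$. Let $M_t:=M^{(n)}$ when $t_n$
is the last move up to time $t$, and extend $M$ by a constant to histories that
violate the rules. This process satisfies Assumption~\ref{ass:tc}.

The returns have deterministic summable upper bounds. So a deterministic $Z$
makes every $ZX^\pi$ nonincreasing, and a large multiple of it satisfies
Assumption~\ref{ass:defl}. In particular $u$ is finite. Being concave, it is
continuous.

\subsection{The value is not attained}
\begin{lemma}
We have $u(1)\ge0$.
\end{lemma}

\begin{proof}
Suppose that $\Delta_{n+1}$ is a letter and that the wealth is $X=1+h_{n+1}\xi$
with $\xi\in[1,2]$. Put $H_a:=h_nf_a(\xi)-h_{n+1}\xi\in[0,2h_n]$, and invest the
proportion $H_a/(66h_nX)\le1/33$ in asset $a$. After the letter $a$, the wealth is
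$1+h_nf_a(\xi)$. After a stop, it is $X-\sum_a\beta_aH_a$, which lies within
$134h_{n+1}$ of $1$. At $t_0$, invest everything.

We claim that, from the wealth $1+h_n\xi$ after a letter at $t_n$, this rule has
conditional expected utility at least $\Phi_n(\xi)$. For $n=1$ this follows from
\eqref{eq:tan} and \eqref{eq:L}. Assume it for $n$. Under a Dirac measure at a
letter, the claim for $n+1$ follows from $\Phi_n\ge h_n/2\ge\Phi_{n+1}$ on
$[1,2]$. Under the law \eqref{eq:kernel}, we use \eqref{eq:tan}, \eqref{eq:id} and
\eqref{eq:L}. They show that the expected utility is at least
\[
\Phi_{n+1}(\xi)+\eta h_{n+1}\Big((\xi-w)^2-\sum_ar_a\big(f_a(\xi)-f_a(w)\big)^2\Big),
\]
which is at least $\Phi_{n+1}(\xi)$ by \eqref{eq:Gamma}. The bound extends to all
of $\cK_n$, and the claim follows.

Now start with the capital $1+h_n$ and hold cash up to and including $t_n$. If
$\Delta_n$ is a letter, the rule above yields at least $\Phi_n(1)\ge0$. Otherwise,
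investing everything at $t_0$ yields at least $U_L(1)=L(1)\ge-Ch_n$. Thus
$u(1+h_n)\ge-Ch_n$, and we let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Suppose that $\pi\in\cA$ attains $u(1)$. For a sequence of letters
$e=(e_n)_{n\ge1}$, let $X_n=1+h_n\xi_n$ be the wealth at $t_n$ along $e$. It is a
convergent product, it is a Borel function of $(e_m)_{m\ge n}$, and
$0\le\xi_n\le C$. Let $m_n$ be the infimum of $\E_\P[U(X^\pi_T)]$ over the priors
that follow $e$ up to and including $t_n$ with probability one. By optimality,
$m_n\ge u(1)\ge0$. Consequently,
\[
G_n(w):=\eps_n+\frac{L_{n,w}(X_n)-m_n}{\eta h_n}\le C
\]
uniformly in $n$, $w$ and $e$. Choosing $L=L_{1,w}+\eta h_1\eps_1$ at $t_0$ shows
that $G_1(w)\ge0$ for all $w\in[1,2]$.

Fix the letters before $t_n$, and mark by a superscript $a$ the quantities
obtained with $e_n=a$. Put $H_a:=X_n^a-X_{n+1}$. After a stop at $t_n$, the wealth
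is at most $X_{n+1}-\sum_a\beta_aH_a$, since the signal assets fall. Use the law
\eqref{eq:kernel} at $t_n$, followed by almost worst-case continuations. This
gives
\[
m_{n+1}\le\sum_aq_am^a_n+(1-q)\,\tilde L\Big(X_{n+1}-\sum_a\beta_aH_a\Big).
\]
By \eqref{eq:id}, this means that
\[
\sum_ar_a\big(G^a_n(f_a(w))-\eps_n\big)\le G_{n+1}(w)
\qquad\text{for all }(w,r)\in\Gamma.
\]
The elements of $\Gamma$ listed after \eqref{eq:Gamma} yield
\begin{align}
G_n^a(f_a(w))&\le\kappa\,G_{n+1}(w)+\eps_n\qquad\text{for all $a$ and $w$},
\label{eq:steer}\\
\min_{a\ge1}G^a_n(b)&\le\tfrac12\,G_{n+1}(b)+\eps_n.\label{eq:contract}
\end{align}

The Borel sets $\{\xi_1\ge\frac32\}$ and $\{\xi_1\le\frac32\}$ cover $A^\N$. So one
of them is comeagre in some cylinder $\{e_1=a_1,\dots,e_k=a_k\}$. Suppose that it
is the first. There are only countably many ways to change finitely many letters.
Hence there is $e\in A^\N$ such that $\xi_1\ge\frac32$ at every finite modification
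of $e$ that lies in this cylinder.

The map $f_{a_1}\circ\dots\circ f_{a_k}$ is continuous and onto, and $b$ has a
dense orbit under $f_0$. So there is $N\ge k$ with
\[
w:=f_{a_1}\circ\dots\circ f_{a_k}\circ f_0^{\,N-k}(b)<1.1.
\]
Take $N'>N$ and modify $e$ as follows. Keep $e_n$ for $n>N'$. For
$n=N',\dots,N+1$ in turn, let $e_n$ attain the minimum in \eqref{eq:contract}. Put
$e_n=0$ for $k<n\le N$, and $e_n=a_n$ for $n\le k$. Iterating
\eqref{eq:contract} and then \eqref{eq:steer}, we find for large $N'$ that
\[
G_1(w)\le C\kappa^N2^{N-N'}+\sum_{n\ge1}\kappa^{n-1}\eps_n\le0.02.
\]
On the other hand, $\xi_1\ge\frac32$ and \eqref{eq:L} give
\[
G_1(w)\ge G_1(w)-G_1(\tfrac32)=(\xi_1-w)^2-(\xi_1-\tfrac32)^2
\ge(\tfrac32-w)^2\ge0.16.
\]
This is a contradiction. If the second set is comeagre in a cylinder, the same
argument applies with $w>1.9$.
\end{proof}

\end{document}
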